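# The Least Quotient Metric of a Marginal Family

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how closely an exponential family can reproduce the Fisher–Rao geometry of its marginal. The main theorem of Lukashchuk et al. [2025] asserts that the quotient metric always equals the marginal Fisher metric. That assertion is false, and we replace it with sharp statements about the least quotient metric over all exponential-family lifts, of any dimension. If this infimum equals the Fisher metric at a single point, then the marginal family is itself exponential near that point. For the $d$-variate Student-$t$ with fixed degrees of freedom $\nu$, the infimum is exactly $(\nu+d+2)/(\nu+d)$ times the Fisher metric. When $\nu$ is free, we compute it in every direction that fixes the location, using new lifts that improve on the classical scale mixture by an unbounded factor. For the Negative Binomial, we compute it in every direction and construct lifts that attain it.

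## 1 Introduction

Heavy-tailed and over-dispersed models usually lie outside the exponential family, which makes their natural gradients harder to compute. Many of them are nevertheless marginals of exponential families, so it is tempting to optimize in the joint space instead.

The Quotient Bayesian Learning Rule (QBLR) of Lukashchuk et al. [2025] extends the rule of Khan and Rue [2023] in this way. It rests on their Theorem 2, which states that marginalization is a Riemannian submersion between the two Fisher metrics. Equation (50) of its proof discards the conditional covariance of the joint score. This term is the missing information of the EM literature [Louis, 1982], and it does not vanish in general.

For one given joint model, the effect of that term is understood. Ay [2020] and Ay et al. [2025] characterize the models on finite spaces for which the two metrics agree, and call them cylindrical. The cuts of Barndorff-Nielsen [1978] are a related notion for exponential families. Cheng [2026] expresses the horizontal information loss of a group quotient as a conditional variance. For the Student-$t$, Meng and van Dyk [1997] minimize missing information within a one-parameter class of augmentations, and Liu et al. [1998] reduce it by parameter expansion. Both recover the algorithm of Kent et al. [1994].

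These results leave open whether some other lift, perhaps of very large dimension, makes the loss negligible. We therefore minimize over *all* lifts. The idea of minimizing the information of a covering model also appears in the quantum reverse estimation of Matsumoto [2005].

Our first contribution is a rigidity theorem: unless the marginal family is locally exponential, the loss is bounded away from zero uniformly over lifts. Our second is a lower bound that involves only the marginal likelihood. We then match this bound by explicit constructions for the two families on which QBLR was developed.

## 2 Background and problem setup

### 2.1 Lifts and their quotient metrics

Let $\mathcal Q=\{q_\xi=e^{\ell(\cdot,\xi)}:\xi\in\Xi\}$ be an identifiable family of positive densities, with $\Xi\subset\mathbb R^k$ open. We assume that $\ell$ is smooth in $\xi$ and that $\xi\mapsto q_\xi$ is $C^1$ into $L^1$. Write
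$$s=\nabla_\xi\ell,\qquad \partial_u^2\ell=u^\top(\nabla^2_\xi\ell)u,\qquad I_\xi(u)=\mathbb E_\xi[(u^\top s)^2].$$
The Fisher metric $I_\xi$ is assumed finite and positive definite. No moment parametrization is required.

**Definition 1** (Lift). *A lift of $\mathcal Q$ is a minimal exponential family*
$$q_\lambda(\mathrm dz,\mathrm dv)=\exp\big(\lambda^\top T(z,v)-A(\lambda)\big)\,\mathsf m(\mathrm dz,\mathrm dv),\qquad \lambda\in\Lambda\ \text{open},$$
*together with a smooth map $\pi:\Lambda\to\Xi$ such that the $z$-marginal of $q_\lambda$ is $q_{\pi(\lambda)}$. We call $\lambda$ a representative of $\xi$ if $\pi(\lambda)=\xi$ and $D\pi(\lambda)$ is onto.*

We do not require $\pi$ to be onto. With $F_\lambda=\nabla^2A(\lambda)$, the quotient metric at a representative is
$$G_\lambda(u)=\min\{h^\top F_\lambda h:\ D\pi(\lambda)h=u\}.\tag{1}$$
The minimizer is the horizontal lift of $u$. As a matrix, $G_\lambda^{-1}=D\pi\,F_\lambda^{-1}D\pi^\top$. Hence the joint natural gradient of an objective $\mathcal L\circ\pi$ projects to $G_\lambda^{-1}\nabla\mathcal L$.

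The rank condition and the dependence on $\lambda$ both matter. Take $z\in\{0,1\}$, $v=\pm1$, counting measure, and $T=(zv,(1-z)v)$. The odds of $z=1$ are $\cosh\lambda_1/\cosh\lambda_2$, so $\pi$ is onto the Bernoulli family. Yet $D\pi(0)=0$, and $G_\lambda$ blows up as $\lambda\to0$ along the line $\lambda_1=\lambda_2$, which lies in one fibre. Thus Theorems 1 and 2(i) of Lukashchuk et al. [2025] also need further hypotheses. We use neither.

### 2.2 The Normal–Gamma lift

Our running example is the Student-$t$ law on $\mathbb R^d$ with parameters $(\mu,\Sigma,\nu)$, $\nu>0$. Put
$$a=\tfrac{\nu+d}{2},\qquad x=(z,1)\in\mathbb R^{d+1},\qquad \delta=(z-\mu)^\top\Sigma^{-1}(z-\mu).$$
Every $(d+1)\times(d+1)$ matrix $S\succ0$ satisfies $x^\top Sx=c(\nu+\delta)$ for unique $\mu$, $\Sigma$ and $c>0$. The Normal–Gamma lift is
$$q_{S,a}(z,\tau)\propto\tau^{a-1}\exp(-\tau\,x^\top Sx),\qquad \tau>0,\quad S\succ0,\quad a>d/2.\tag{2}$$
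Its marginal is proportional to $(x^\top Sx)^{-a}$, and $c$ parametrizes the fibres. This is the parameter-expanded model of Liu et al. [1998].

## 3 The least quotient metric

Marginalization cannot increase information, so $G_\lambda\ge I_\xi$. Define
$$G^*_\xi(u)=\inf\{G_\lambda(u):\ \lambda\text{ represents }\xi\text{ in some lift of }\mathcal Q\},\tag{3}$$
with $\inf\emptyset=\infty$. Two questions arise:

(i) When is $G^*_\xi=I_\xi$?

(ii) When the two differ, how large is the gap?

Call $\mathcal Q$ *exponential near $\xi$* if the densities proportional to $e^{\theta^\top s}q_\xi$, for small $\theta$, parametrize a neighbourhood of $\xi$ diffeomorphically. Theorem 1 answers (i). Its proof is in Appendix A.2.

**Theorem 1** (Rigidity over all lifts). *Fix $\xi\in\Xi$.*

*(i) If $\mathcal Q$ is exponential near $\xi$, then $G^*_\xi=I_\xi$.*

*(ii) Otherwise $G^*_\xi(u)>I_\xi(u)$ for Lebesgue-almost every $u$.*

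In case (ii), no sequence of lifts approaches the Fisher metric at $\xi$, even if the dimension grows without bound and the lift is chosen separately for each direction.

Theorem 2, proved in Appendix A.1, addresses (ii).

**Theorem 2** (Intrinsic lower bound). *For all $\xi$ and $u$,*
$$G^*_\xi(u)\ \ge\ L_\xi(u):=\inf_{b\in\mathbb R^k}\ \operatorname*{ess\,sup}_z\big[-\partial_u^2\ell(z,\xi)-b^\top s(z)\big].\tag{4}$$
*Moreover,*
$$G^*_\xi(u)-I_\xi(u)\ \ge\ \tfrac12\inf_{b}\ \mathbb E_\xi\big|\,I_\xi(u)+\partial_u^2\ell+b^\top s\,\big|.\tag{5}$$

The right side of (5) is an $L^1$ analogue of the statistical curvature of Efron [1975].

Theorem 1 does not follow from these bounds. On $z\in\{-1,0,1\}$, consider
$$q_\xi(z)\propto\exp\{\xi z+z^2(e^\xi-1-\xi-\xi^2/2)\}.$$
It has the lift $T=z+v$, where under the base measure $v$ is standard normal if $z=0$ and centred Poisson(1) otherwise. At $\xi=0$ the function $\partial^2\ell$ is constant, so (4) and (5) give no gap. Theorem 1 still gives one.

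## 4 Student-$t$ via optimal lifts

For a direction $u=(\dot\mu,\dot\Sigma,\dot\nu)$, set $m=\Sigma^{-1/2}\dot\mu$, $X=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$, and
$$N(u)=|m|^2+\tfrac12\operatorname{tr}X^2-\frac{(\operatorname{tr}X)^2}{2(\nu+d)},\qquad \omega(t)=\psi'(t)-\frac1t>0,$$
where $\psi$ is the digamma function. Appendix B.1 shows that the quotient metric of (2), at every representative, is
$$G^{\rm NG}(u)=N(u)+\tfrac14\,\omega(\nu/2)\,\dot\nu^2.\tag{6}$$

### 4.1 Fixed degrees of freedom

**Theorem 3** (Optimal constant for the Student-$t$). *Let $\mathcal Q$ be the Student-$t$ family with fixed $\nu>0$ and free $(\mu,\Sigma)$. At every point and in every direction,*
$$G^*_\xi=G^{\rm NG}=\frac{\nu+d+2}{\nu+d}\,I_\xi .$$

The proof is in Appendix B.2. The second equality can also be read off the information matrix of Lange et al. [1989]; the new statement is the first.

For this family, the intended conclusion of Lukashchuk et al. [2025] therefore holds up to a constant, provided one uses the lift (2). Its joint natural-gradient flow projects to the marginal one, slowed by the factor $(\nu+d)/(\nu+d+2)$. No lift has a smaller quotient metric in any direction.

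### 4.2 Free degrees of freedom

When $\nu$ varies, the Normal–Gamma lift is no longer optimal. Define
$$J(u)=N(u)+\tfrac14\Big[\omega\big(\tfrac\nu2\big)-\omega\big(\tfrac{\nu+d}2\big)\Big]\dot\nu^2 .$$

**Theorem 4** (Optimal cost of the tail parameter). *For the Student-$t$ family with free $(\mu,\Sigma,\nu)$,*
$$J(u)-\frac{2|m|^2}{\nu+d}\ \le\ G^*_\xi(u)\ \le\ J(u).$$
*In particular, $G^*_\xi(u)=J(u)$ whenever $\dot\mu=0$. For $u=(0,0,1)$, the infimum is approached within a single lift whose map $\pi$ is onto the whole family.*

The two bounds are proved in Appendices B.3 and B.4. The difference of the $\omega$'s is the derivative of a function used by Hasannasab et al. [2020] in their update for $\nu$. They also observe a complete monotonicity property, which is the case $\alpha=1$ of our (15). They present their update as a non-EM method; here that property is used to build a lift.

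| Direction | $I_\xi$ | $G^*_\xi$ | Known lift |
|---|---|---|---|
| $\nu$ fixed, any $u$ | $\frac{\nu+d}{\nu+d+2}N$ | $N$ | Normal–Gamma: $N$ |
| $\nu$ fixed, $m=0$, $\operatorname{tr}X=0$ | $\frac{\nu+d}{\nu+d+2}N$ | $N$ | Normal–Wishart: $(\nu+d-1)N$ |
| $u=(0,0,1)$, $\nu\to\infty$ | $\sim\frac{d(d+6)}{2\nu^4}$ | $\sim\frac{d}{\nu^3}$ | Normal–Gamma: $\sim\frac1{2\nu^2}$ |

**Table 1:** Fisher and quotient metrics for the Student-$t$ (Appendix B.5). In the last row, the new lifts gain a factor asymptotic to $\nu/(2d)$ over the Normal–Gamma lift. Even so, no lift stays within a constant factor of the Fisher metric.

## 5 Negative Binomial via shifted lifts

Consider $q_{r,p}(z)=\frac{\Gamma(r+z)}{\Gamma(r)\,z!}p^z(1-p)^r$, with $r>0$ and $0<p<1$. Put $\kappa=-\log(1-p)$ and $H_j=\sum_{i=0}^{j-1}(r+i)^{-1}$.

**Theorem 5** (Optimal lift of the Negative Binomial). *Let $j\ge0$ be the integer with $H_j\le\kappa<H_{j+1}$. Then*
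$$G^*_{r,p}(\dot r,\dot p)=\Bigg[\sum_{i=0}^{j-1}\frac1{(r+i)^2}+\frac{\kappa-H_j}{r+j}\Bigg]\dot r^2+\frac{2\,\dot r\,\dot p}{1-p}+\frac{r\,\dot p^2}{p(1-p)^2}.\tag{7}$$
*The infimum is attained in all directions at once by a lift with natural parameters $(\log p,\log(r+j))$. Its map $\pi$ is a diffeomorphism onto the whole family.*

The proof is in Appendix C. For $j=0$, the lift is the table-count augmentation of Zhou and Carin [2012].

## 6 Discussion

**Which metrics occur.** In the settings of Theorems 3 and 5, a quadratic form is the quotient metric of some lift at $\xi$ if and only if it dominates $G^*_\xi$. To realize $G^*_\xi+\Delta$ with $\Delta\succeq0$, start from an optimal representative $\lambda$. Add to $T$ an independent Gaussian vector with covariance $D\pi(\lambda)^\top\Delta D\pi(\lambda)$. This preserves every marginal and adds $u^\top\Delta u$ to (1).

**The Laplace family.** Lukashchuk et al. [2025, Appendix A] ask whether the Laplace location–scale family is the marginal family of a minimal lift. It is not. The proof of Lemma 1 below shows, using only continuity of $\ell$ in $\xi$, that $t\mapsto\ell(z,\pi(\lambda+th))$ is analytic on a fixed interval for almost every $z$. If the location $\mu(t)$ had nonzero derivative, the term $|z-\mu(t)|$ would produce a kink for an interval of values of $z$. So the location is locally constant on every lift.

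**Open challenges.** When $\nu$ is free and $\dot\mu\neq0$, Theorem 4 gives only bounds. Its lifts depend on the point and the direction, and in general we show only that they cover an open subfamily. We do not know whether one lift can be nearly optimal in all directions at once. We also make no claim about the cost of sampling the new latent variables.

## 7 Conclusions

A quotient of an exponential family can approach the marginal Fisher metric only when the marginal family is already locally exponential. In every other case there is a loss that no choice of latent variable removes. We have determined that loss exactly for the Negative Binomial, for the Student-$t$ with fixed $\nu$, and for all scatter and tail directions when $\nu$ is free.

## References

- N. Ay. On the locality of the natural gradient for learning in deep Bayesian networks. *Information Geometry*, 2020.
- N. Ay, J. van Oostrum, and A. Datar. On the natural gradient of the evidence lower bound. *JMLR* 26, 2025.
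- O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.
- Z. Cheng. Group invariance of statistical models and associated statistical manifolds. arXiv:2611.09087, 2026.
- B. Efron. Defining the curvature of a statistical problem. *Ann. Statist.* 3, 1975.
- M. Hasannasab, J. Hertrich, F. Laus, and G. Steidl. Alternatives to the EM algorithm for ML-estimation of location, scatter matrix and degree of freedom of the Student-$t$ distribution. arXiv:1910.06623, 2020.
- J. T. Kent, D. E. Tyler, and Y. Vardi. A curious likelihood identity for the multivariate $t$-distribution. *Comm. Statist. Simulation Comput.* 23, 1994.
- M. E. Khan and H. Rue. The Bayesian learning rule. *JMLR* 24, 2023.
- K. Lange, R. Little, and J. Taylor. Robust statistical modeling using the $t$ distribution. *JASA* 84, 1989.
- C. Liu, D. B. Rubin, and Y. N. Wu. Parameter expansion to accelerate EM: the PX-EM algorithm. *Biometrika* 85, 1998.
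- T. A. Louis. Finding the observed information matrix when using the EM algorithm. *JRSS B* 44, 1982.
- M. Lukashchuk, R. Trésor, W. W. L. Nuijten, İ. Şenöz, and B. de Vries. The Quotient Bayesian Learning Rule. *NeurIPS*, 2025.
- K. Matsumoto. Reverse estimation theory, complementarity between SLD and RLD, and monotone distances. Preprint, 2005.
- X.-L. Meng and D. van Dyk. The EM algorithm: an old folk-song sung to a fast new tune. *JRSS B* 59, 1997.
- K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.
- J. F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Math. Oper. Res.* 28, 2003.
- M. Zhou and L. Carin. Augment-and-conquer negative binomial processes. *NeurIPS*, 2012.

# A General theory of lifts

## A.1 Proof of Theorem 2

The first lemma is the identity of Louis [1982], written along a line in $\Lambda$.

**Lemma 1** (Missing information). *Let $\lambda$ represent $\xi$, and let $D\pi(\lambda)h=u$. Put*
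$$Y=h^\top(T-\mathbb E_\lambda T),\qquad C(z)=\operatorname{Var}_\lambda(Y\mid z),\qquad b=\tfrac{\mathrm d^2}{\mathrm dt^2}\pi(\lambda+th)\big|_{t=0}.$$
*Then, almost everywhere,*
$$\mathbb E[Y\mid z]=u^\top s,\qquad C(z)=h^\top F_\lambda h+\partial_u^2\ell+b^\top s.\tag{8}$$
*Consequently,*
$$\mathbb E\,C=\mathbb E(Y-u^\top s)^2=h^\top F_\lambda h-I_\xi(u).\tag{9}$$

*Proof.* For each $t$ in an open interval around $0$, the marginal relation gives
$$\log\mathbb E[e^{tY}\mid z]=\log\mathbb E[e^{tY}]+\ell(z,\pi(\lambda+th))-\ell(z,\xi)\quad\text{a.e.}$$
Fix a regular conditional law of $Y$. Outside one null set, the identity holds for all rational $t$ in the interval. The left side is then finite and analytic on the interval, so by continuity the identity holds throughout. Two derivatives at $0$ give (8), and the law of total variance gives (9). $\square$

*Proof of Theorem 2.* Take $h$ horizontal, so that $h^\top F_\lambda h=G_\lambda(u)$. Since $C\ge0$, equation (8) gives $G_\lambda(u)\ge L_\xi(u)$. By (8) and (9),
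$$C-\mathbb EC=I_\xi(u)+\partial_u^2\ell+b^\top s.$$
Also $\mathbb E|C-\mathbb EC|\le2\,\mathbb EC=2(G_\lambda(u)-I_\xi(u))$. Taking the infimum over lifts proves both bounds. $\square$

The next lemma turns a computation in one lift into a bound for all lifts.

**Lemma 2** (Optimality certificate). *In Lemma 1, suppose that the sample space is $\mathbb N_0$, or that it is $\mathbb R^d$ with Lebesgue measure and $s$, $\partial_u^2\ell$, $C$ are continuous. If finitely supported probability measures $P_n$ satisfy $\mathbb E_{P_n}s\to0$ and $\mathbb E_{P_n}C\to C_0$, then*
$$G^*_\xi(u)\ge L_\xi(u)\ge h^\top F_\lambda h-C_0.$$

*Proof.* Here (8) holds everywhere, and the essential supremum in (4) is a supremum. For any $b'$,
$$-\partial_u^2\ell-b'^\top s=h^\top F_\lambda h-C+(b-b')^\top s.$$
The supremum is at least the $P_n$-average. Let $n\to\infty$. $\square$

## A.2 Proof of Theorem 1

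In case (i), a neighbourhood of $\xi$ is its own lift, with $T=s$ and no latent variable. This gives $G^*_\xi\le I_\xi$, and (9) gives the reverse inequality.

For (ii), we may assume that $\xi$ has a representative in some lift, since otherwise $G^*_\xi=\infty$. For a bounded function $f(z)$ and a random vector $Y$, write
$$M^Y_f(\theta)=\mathbb E[f(z)e^{\theta^\top Y}]\big/\mathbb E[e^{\theta^\top Y}]$$
at complex $\theta$ where this is defined. Throughout, $z$ has law $q_\xi$.

**Step 1. Bounded moment coordinates.** The map $f\mapsto\mathbb E[fs]$ from bounded functions to $\mathbb R^k$ is onto, because $I_\xi$ is positive definite. Also $\mathbb Es=0$. So there is a bounded $\mathbb R^k$-valued $\varphi$ with $\mathbb E\varphi=0$ and $\mathbb E[\varphi s^\top]=\mathrm{Id}$. The $C^1$ map $e(\xi')=\mathbb E_{\xi'}\varphi$ has derivative $\mathrm{Id}$ at $\xi$. It is therefore injective on a neighbourhood $U$ of $\xi$.

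**Step 2. Holomorphic equations for the family.** Fix one lift, a representative $\lambda_0$, and a right inverse $R$ of $D\pi(\lambda_0)$. Put $Y_0=R^\top(T-\mathbb ET)$. Lemma 1 gives $\mathbb E[Y_0\mid z]=s$.

The map $M_\varphi^{Y_0}$ is holomorphic near $0$, vanishes at $0$, and has derivative $\mathrm{Id}$ there. It thus has a holomorphic inverse $\vartheta$ on a ball $B\subset\mathbb C^k$ centred at $0$, and $\vartheta$ is real at real points. Shrink $B$ so that
$$\chi(y)=\pi(\lambda_0+R\vartheta(y))\in U\qquad\text{for real }y\in B.$$
Then $e(\chi(y))=y$ and $D\chi(0)=\mathrm{Id}$.

For every bounded $f$, the function $\Phi_f=M_f^{Y_0}\circ\vartheta$ is holomorphic on this same ball, and $\Phi_f(y)=\mathbb E_{\chi(y)}f$ for real $y$. By injectivity of $e$,
$$\mathbb E_{\xi'}f=\Phi_f(\mathbb E_{\xi'}\varphi)\qquad\text{for all }\xi'\text{ near }\xi.\tag{10}$$

**Step 3. Continuation to a segment that does not depend on the lift.** Fix $V>0$. Take any lift and any $Y$ as in Lemma 1 with $\mathbb EY^2\le V$. By (10),
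$$M_f^Y(\zeta)=\Phi_f\big(M^Y_\varphi(\zeta)\big)\tag{11}$$
for real $\zeta$ near $0$. For all real $t$,
$$|\mathbb Ee^{itY}-1|\le|t|\sqrt V,\qquad|\mathbb E[\varphi e^{itY}]|\le\|\varphi\|_\infty|t|\sqrt V.$$
Hence there is $t_0>0$, depending only on $V$, $\varphi$ and $B$, such that $|\mathbb Ee^{itY}|\ge\frac12$ and $M^Y_\varphi(it)\in\frac12B$ whenever $|t|\le t_0$.

The numerator and denominator of $M^Y_f$ are holomorphic on a vertical strip around the imaginary axis. By compactness, both sides of (11) are holomorphic on a thin open rectangle containing the segment $[-it_0,it_0]$. The identity theorem extends (11) to this segment. The width of the rectangle depends on the lift, but $t_0$ does not.

**Step 4. Passage to the limit.** Suppose $u\ne0$ and $G^*_\xi(u)=I_\xi(u)$. Choose lifts and horizontal vectors with $\mathbb EY_n^2\to I_\xi(u)$. By (9), $\mathbb E(Y_n-u^\top s)^2\to0$. Therefore $\mathbb E[fe^{itY_n}]\to\mathbb E[fe^{itu^\top s}]$ for every bounded $f$. Step 3 with $V=I_\xi(u)+1$ yields
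$$M^s_f(itu)=\Phi_f\big(M^s_\varphi(itu)\big),\qquad|t|\le t_0.\tag{12}$$

**Step 5. Conclusion.** Since $s=\mathbb E[Y_0\mid z]$, Jensen's inequality shows that $s$ has exponential moments near $0$. So
$$\Delta_f=M^s_f-\Phi_f\circ M^s_\varphi$$
is holomorphic on a ball $B'$ centred at $0$ that does not depend on $f$. By (12), every $\Delta_f$ vanishes on the disc $\mathbb Cu\cap B'$ whenever $G^*_\xi(u)=I_\xi(u)$.

Suppose that all $\Delta_f$ vanish identically. Then, for real $\theta\in B'$, the density proportional to $e^{\theta^\top s}q_\xi$ equals $q_{\chi(M^s_\varphi(\theta))}$. The map $\chi\circ M^s_\varphi$ has derivative $\mathrm{Id}$ at $0$. So $\mathcal Q$ is exponential near $\xi$, contrary to assumption.

Thus some $\Delta_f$ is not identically zero, and its real zeros form a null set. The cone $\{u:G^*_\xi(u)=I_\xi(u)\}$ meets $B'$ inside that set, so the cone is null. $\square$

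# B Student-$t$

## B.1 The Normal–Gamma quotient metric

Under (2), $\tau$ is Gamma with shape $\nu/2$ and rate $c\nu$, and $z\mid\tau\sim\mathcal N(\mu,\Sigma/(2c\tau))$. Write $\gamma=\dot c/c$. Adding the Gamma information to the expected Gaussian information gives
$$h^\top Fh=\tfrac14\omega(\nu/2)\dot\nu^2+\tfrac\nu2\gamma^2+|m|^2+\tfrac12\operatorname{tr}\big[(X-\gamma\,\mathrm{Id})^2\big].$$
The minimum is at $\gamma=\operatorname{tr}X/(2a)$, which proves (6).

Next write $h=(\dot S,\dot a)$ and $\rho(z)=x^\top\dot Sx/x^\top Sx$. The variable $g=\tau\,x^\top Sx$ is Gamma$(a,1)$ and independent of $z$. Up to a function of $z$, we have $Y=-\rho g+\dot a\log g$. Since $\operatorname{Var}g=a$, $\operatorname{Cov}(g,\log g)=1$ and $\operatorname{Var}\log g=\psi'(a)$,
$$C(z)=a\big(\rho(z)-\dot a/a\big)^2+\omega(a)\,\dot a^2.\tag{13}$$
This function is bounded and continuous.

## B.2 Proof of Theorem 3

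**Step 1. The constant.** Use (2) with $a$ fixed, and let $\dot S$ be horizontal. The vertical space is spanned by $S$, so
$$0=\operatorname{Cov}(\rho g,g)=a\,\mathbb E\rho.$$
Lemma 1 now gives $u^\top s=-a\rho$, and hence $I_\xi(u)=a^2\mathbb E\rho^2$. By (9) and (13),
$$G^{\rm NG}(u)=I_\xi(u)+a\,\mathbb E\rho^2=(1+1/a)\,I_\xi(u).$$

**Step 2. Optimality.** Put $y(z)=x/\sqrt{x^\top Sx}$ and $M=\mathbb E[yy^\top]\succ0$. Then
$$\operatorname{tr}(SM)=1,\qquad\operatorname{tr}(\dot SM)=0,\qquad C=a(y^\top\dot Sy)^2.$$
Because $\mathbb E[\tau xx^\top\mid z]=a\,yy^\top$, the score $s$ is a linear function of $yy^\top-M$.

We use a rank-one decomposition in the spirit of Sturm and Zhang [2003]. Choose $R$ with $RR^\top=M$ and $R^\top\dot SR$ diagonal. That diagonal matrix has trace zero. For $\epsilon\in\{\pm1\}^{d+1}$, the vectors $x_\epsilon=R\epsilon$ therefore satisfy $x_\epsilon^\top\dot Sx_\epsilon=0$, and the average of $x_\epsilon x_\epsilon^\top$ is $M$.

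Place mass $2^{-d-1}x_\epsilon^\top Sx_\epsilon$ at $x_\epsilon/\sqrt{x_\epsilon^\top Sx_\epsilon}$. This is a probability measure on the ellipsoid $\{y^\top Sy=1\}$. Its second moment is $M$, and it is supported where $y^\top\dot Sy=0$.

The points $\pm y(z)$ are dense in the ellipsoid. Approximating the atoms gives measures $P_n$ on $\mathbb R^d$ with $\mathbb E_{P_n}s\to0$ and $\mathbb E_{P_n}C\to0$. Lemma 2 yields $G^*_\xi(u)\ge G^{\rm NG}(u)$, and the reverse inequality holds by definition. $\square$

## B.3 Proof of Theorem 4: lower bound

Use (2) with $a$ free, $c=1$, and the horizontal value $\gamma=\operatorname{tr}X/(2a)$. With $w=\Sigma^{-1/2}(z-\mu)$,
$$\rho=\gamma+\frac{\dot\nu-w^\top Xw-2m^\top w}{\nu+\delta}.$$
Let $O$ be an orthogonal matrix that diagonalizes $X$. Let $P$ be the law of $z$ when $w=O\epsilon$, with $\epsilon$ uniform on $\{\pm1\}^d$. On its support, $\delta=d$ and $w^\top Xw=\operatorname{tr}X$. Hence $\rho=(\dot a-m^\top w)/a$, and (13) gives
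$$\mathbb E_PC=|m|^2/a+\omega(a)\dot a^2.$$

The score in an arbitrary location–scatter direction $(m',X')$ is
$$\frac{a\,(2m'^\top w+w^\top X'w)}{\nu+\delta}-\tfrac12\operatorname{tr}X'.$$
It is bounded and has $P$-mean zero. The remaining score is
$$\partial_\nu\ell=\tfrac12\Big[\psi(a)-\psi(\tfrac\nu2)+1+\log\frac{\nu}{\nu+\delta}-\frac{2a}{\nu+\delta}\Big].$$
It equals $\frac12\int_{\nu/2}^a\omega>0$ on the support of $P$, and it tends to $-\infty$ as $|z|\to\infty$.

Take $|z_n|\to\infty$. We can choose $\varepsilon_n\to0$ so that $\partial_\nu\ell$ has mean zero under $P_n=(1-\varepsilon_n)P+\varepsilon_n\mathrm{Dirac}(z_n)$. The other scores and $C$ are bounded, so $\mathbb E_{P_n}s\to0$ and $\mathbb E_{P_n}C\to\mathbb E_PC$. Since $\dot a=\dot\nu/2$, Lemma 2 and (6) give $G^*_\xi(u)\ge J(u)-|m|^2/a$. $\square$

## B.4 Proof of Theorem 4: upper bound

If $\dot\nu=0$, the lift (2) suffices, so assume $\dot\nu\ne0$. Let $(S_0,a_0)$ represent $\xi$ in (2) with $c=1$, and let $(\dot S,\dot a)$ be the horizontal lift of $u$. Define symmetric matrices $P,Q$ by
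$$aP+Q=S_0+(a-a_0)\dot S/\dot a\qquad\text{for all }a.$$
Choose nonzero matrices $W_1,\dots,W_n\succeq0$ that span the symmetric matrices and sum to $S_0$. For $\lambda=(a,\eta)\in\mathbb R^{1+n}$, put
$$S(\lambda)=aP+Q-\frac1a\sum_je^{\eta_j}W_j,\qquad\Lambda=\{a>d/2,\ S(\lambda)\succ0\}.$$

By a *Laplace transform* we mean a function $\int e^{\lambda^\top v}\mathsf m(\mathrm dv)$, with $\mathsf m$ a positive measure, that is finite on the domain in question. This class is closed under products and convergent positive sums, and hence under exponentiation.

We also use Kolmogorov's representation [Sato, 1999, Theorems 8.1 and 25.17]. It states that for every finite positive measure $K$ on $\mathbb R$, some probability law has log-moment generating function
$$\theta\mapsto\int\frac{e^{\theta t}-1-\theta t}{t^2}\,K(\mathrm dt)$$
at every real $\theta$ where the integral is finite. The integrand is read as $\theta^2/2$ at $t=0$.

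**Step 1. A positive representation.** Fix $z$, and put $\alpha=x^\top Px$, $\beta=x^\top Qx$ and $\sigma=\sum_je^{\eta_j}x^\top W_jx$. On $\Lambda$ we have $0<\sigma<a(\alpha a+\beta)$. Therefore
$$-a\log\frac{x^\top S(\lambda)x}{a}=f(a)+\sum_{l\ge1}\frac{\sigma^l}{l\,a^{l-1}(\alpha a+\beta)^l},\qquad f(a)=-a\log\Big(\alpha+\frac\beta a\Big).\tag{14}$$
The functions $\sigma$, $1/a$ and $1/(\alpha a+\beta)=\int_0^\infty e^{-(\alpha a+\beta)t}\,\mathrm dt$ are Laplace transforms. So the series in (14) is one as well.

On the interval $\{a>0,\ \alpha a+\beta>0\}$, which contains $a_0$,
$$f''(a)=\frac{\beta^2}{a(\alpha a+\beta)^2}.\tag{15}$$
This is again a Laplace transform, so $f''(a)=\int e^{(a-a_0)t}K(\mathrm dt)$ with $K$ finite. Integrating twice from $a_0$ and applying Kolmogorov's representation shows that $e^f$ is a Laplace transform. Exponentiating (14) gives a positive measure $\mathsf m_z$ on $\mathbb R^{1+n}$ with
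$$\int e^{\lambda^\top v}\,\mathsf m_z(\mathrm dv)=a^a\big(x^\top S(\lambda)x\big)^{-a},\qquad\lambda\in\Lambda.\tag{16}$$
The right side is continuous in $z$. After tilting by a fixed $\lambda$ and normalizing, the continuity theorem for moment generating functions shows that these measures depend weakly continuously on $z$. Hence $\mathsf m_z$ is a measurable kernel.

**Step 2. The lift.** Take the base measure $\mathrm dz\,\mathsf m_z(\mathrm dv)$ and the statistic $T=v$. By (16), every marginal is a Student-$t$. If $A_{\rm NG}$ denotes the log-partition function of (2), then
$$A(\lambda)=\widetilde A(S(\lambda),a),\qquad\widetilde A(S,a)=A_{\rm NG}(S,a)-\log\Gamma(a)+a\log a.$$
Since the $W_j$ span, $D\pi$ is onto everywhere.

To check minimality, suppose that $h^\top T$ is almost surely constant. The marginal then does not move along $h$, so the $a$-component of $h$ is zero. Also, (14) is affine along $h$ for almost every $z$. For fixed $a$, each term of the series is convex in $\eta$, and the first is strictly convex for almost every $z$. Hence $h=0$.

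**Step 3. The cost.** For $0<\varepsilon<1$, let $\lambda_\varepsilon$ have $a=a_0$ and $\eta_j=\log(\varepsilon a_0)$ for all $j$. Then $S(\lambda_\varepsilon)=(1-\varepsilon)S_0$, so $\lambda_\varepsilon$ represents $\xi$.

Write $\dot S=\sum_jc_jW_j$, and take $h=(\dot a,\dot\eta)$ with $\dot\eta_j=c_j+\dot a/a_0$. Then
$$S(\lambda_\varepsilon+th)=S_0+t\dot S-\varepsilon E(t),\qquad E(t)=\frac{a_0}{a_0+t\dot a}\sum_je^{t\dot\eta_j}W_j.$$
Here $E(0)=S_0$ and $E'(0)=\dot S$. Rescaling $S$ does not change the marginal, so $D\pi(\lambda_\varepsilon)h=u$. Finally, $\widetilde A$ is smooth and $E$ does not depend on $\varepsilon$. As $\varepsilon\to0$,
$$h^\top F_{\lambda_\varepsilon}h\ \longrightarrow\ \frac{\mathrm d^2}{\mathrm dt^2}\widetilde A(S_0+t\dot S,\ a_0+t\dot a)\Big|_{t=0}=G^{\rm NG}(u)-\omega(a_0)\dot a^2=J(u).$$
Thus $G^*_\xi(u)\le J(u)$.

**Step 4. Surjectivity for $u=(0,0,1)$.** In this case $x^\top(aP+Q)x=2a-d+\delta$. Let $W_1$ and $W_2$ have quadratic forms $(2a_0-d)/2$ and $\delta/2$, and let the remaining $W_j$ span and sum to $S_0/2$.

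For every $a>d/2$, the matrix $aP+Q$ is then a combination of all the $W_j$ with strictly positive coefficients. The same holds for $aP+Q-\varepsilon S'$, for any $S'\succ0$ and small $\varepsilon>0$. So $S(a,\eta)=\varepsilon S'$ for some $\eta$, and $\pi$ is onto. $\square$

## B.5 Entries of Table 1

The Normal–Wishart lift uses a Wishart matrix $\Omega$ with $\nu+d-1$ degrees of freedom and scale $(c\nu\Sigma)^{-1}$, together with $z\mid\Omega\sim\mathcal N(\mu,(c\Omega)^{-1})$. For $\dot\mu=0$, $\dot\nu=0$ and $\gamma=\dot c/c$, its information is
$$\tfrac{\nu+d-1}2\operatorname{tr}\big[(X+\gamma\,\mathrm{Id})^2\big]+\tfrac d2\gamma^2.$$
When $\operatorname{tr}X=0$, the minimum is at $\gamma=0$. This gives the second row.

For $u=(0,0,1)$ we have $\rho=1/(\nu+\delta)$, and $\nu\rho$ is Beta$(\nu/2,d/2)$. By (9) and (13),
$$J(u)-I_\xi(u)=a\operatorname{Var}\rho=\frac{d}{\nu(\nu+d)(\nu+d+2)}.$$
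The third row now follows from $\omega(t)=\frac1{2t^2}+\frac1{6t^3}+O(t^{-5})$.

# C Negative Binomial

This appendix proves Theorem 5. Fix the point $(r,p)$ and its integer $j$.

**Step 1. The lift.** Use the parameters $\theta=\log p$ and $\eta=\log(r+j)$ on $\Lambda=\{\theta<0,\ e^\eta>j\}$. Define
$$R_z(\eta)=\frac{\Gamma(r+z)}{\Gamma(r+j)}=\begin{cases}\prod_{i=0}^{z-j-1}(e^\eta+i),&z\ge j,\\[2pt]\prod_{i=1}^{j-z}(e^\eta-i)^{-1},&z<j.\end{cases}$$
Since $(e^\eta-i)^{-1}=\sum_{l\ge1}i^{l-1}e^{-l\eta}$ for $1\le i\le j$, both cases have the form $R_z(\eta)=\sum_{v\in\mathbb Z}c(z,v)e^{\eta v}$ with $c(z,v)\ge0$. The exponential family
$$q_{\theta,\eta}(z,v)\propto\frac{c(z,v)}{z!}\,e^{\theta z+\eta v}$$
therefore has marginal $q_{r,p}$. The map $\pi$ is a diffeomorphism, and its injectivity implies minimality. The log-partition function is
$$A=-r\log(1-p)-\sum_{i=0}^{j-1}\log(r+i).$$
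Its second derivatives are
$$A_{\theta\theta}=\frac{rp}{(1-p)^2},\qquad A_{\theta\eta}=\frac{(r+j)p}{1-p},\qquad A_{\eta\eta}=(r+j)^2\sum_{i=0}^{j-1}\frac1{(r+i)^2}+(r+j)(\kappa-H_j).$$
Substituting $\dot\theta=\dot p/p$ and $\dot\eta=\dot r/(r+j)$ shows that the quotient metric is the right side of (7).

**Step 2. Optimality.** Here $C(z)=\dot\eta^2\,\partial_\eta^2\log R_z$. It vanishes at $z=j$ and $z=j+1$, because $R_j=1$ and $R_{j+1}=e^\eta$. As $z\to\infty$,
$$C(z)=\dot\eta^2\sum_{i=0}^{z-j-1}\frac{ie^\eta}{(e^\eta+i)^2}=O(\log z).$$
With $\bar z=rp/(1-p)$, the scores are $\partial_r\ell=H_z-\kappa$ and $\partial_p\ell=(z-\bar z)/p$.

By the choice of $j$, some probability measure $P$ on $\{j,j+1\}$ satisfies $\mathbb E_PH_z=\kappa$. Let $z'$ be its mean, and let $g$ be the increasing affine function that agrees with $H_z$ at $j$ and $j+1$. The sequence $H_z$ is concave, so $H_z\le g(z)$ for all integers $z\ge0$. Consequently,
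$$g(z')=\kappa=\mathbb E_{r,p}H_z\le g(\bar z),$$
and so $z'\le\bar z$.

For large $n$, put $\varepsilon_n=(\bar z-z')/n$ and $P_n=(1-\varepsilon_n)P+\varepsilon_n\mathrm{Dirac}(n)$. The mean of $P_n$ tends to $\bar z$. Since $H_n$ and $C(n)$ are $O(\log n)$, we also have $\mathbb E_{P_n}H_z\to\kappa$ and $\mathbb E_{P_n}C\to0$. Lemma 2 shows that this lift attains $G^*_{r,p}$ in every direction. $\square$
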